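# Stochastic prices give an $\tilde O(N^{-3/2})$ optimality gap for smoothed fully heterogeneous weakly-coupled MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A weakly-coupled Markov decision process (WCMDP) consists of $N$ arms that share a few budgets in every period. For fully heterogeneous arms under the average-reward criterion, Zhang, Hong and Wang gave an efficient policy with optimality gap $O(1/\sqrt N)$ per arm. We give a polynomial-time policy with gap $O(\log^4N/N^{3/2})$ for instances whose rewards and costs have been randomly perturbed, under two conditions on the transition kernels. The loss summed over all arms therefore tends to zero. No non-degeneracy or global attractor condition is imposed. The usual linear programming bound cannot certify this rate, because it can be loose by $\Omega(1/N)$. We replace it by a Lagrangian bound whose prices react to the random load, and we compute these prices online by multilevel simulation.

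## 1 Introduction

Many allocation problems involve a large number of components that evolve separately, differ from one another, and compete for the same resources. WCMDPs [1] model this situation by $N$ small MDPs, called *arms*, linked only through $K$ per-period budgets. This paper concerns planning for long-run average reward when no two arms need be alike.

Zhang, Hong and Wang [2] proved that their ID policy has optimality gap $O(1/\sqrt N)$ in this setting. Hong et al. [3] later obtained $O(1/N)$ for identical arms under non-degeneracy and local stability. Both results compare a policy with a linear programming (LP) relaxation, which charges a constant price for each resource.

There are two obstacles at order $1/N$. The LP can overestimate the optimum by $\Omega(1/N)$ (Proposition 1), and a gap of $o(1/N)$ is NP-hard to achieve in the worst case (Remark 1).

**Our contribution.** We pass both obstacles in a smoothed model, in the sense of Spielman and Teng [4]. An adversary chooses all $N$ arms, and the rewards and costs are then perturbed once. With high probability, our *stochastic-price policy* is within $O(\log^4N/N^{3/2})$ of the true optimum. The model allows multiple actions, multiple budgets and state-dependent costs.

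The faster rate needs stronger hypotheses than [2]. Besides smoothing, we assume a Doeblin condition and a bound on how much one action changes later returns to the state where it is taken. Outside these hypotheses, a simple test retains the $O(1/\sqrt N)$ guarantee of [2] (Remark 2). The degree of the polynomial running time depends on the model constants, and we do not claim that the exponent $3/2$ is optimal.

**Technical novelty.** Only about $\sqrt N$ arms are close enough to indifference to react to price fluctuations. We compute prices while ignoring one reward entry of each such arm. This makes their aggregate demand a Lipschitz, strongly monotone function of the price process. The resulting equilibrium gives both a policy and an upper bound on all policies. Although it is defined on an exponentially large tree of histories, it can be approximated at the current history in polynomial time.

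**Related work.** For average reward, Narasimha and Gast [5] analyze model predictive control for heterogeneous restless bandits. Their bound is an $O(1/\sqrt N)$ term plus a planning error. Exponentially small gaps are known for non-degenerate restless bandits with identical arms, unit costs and one integer budget [6, 7]. We know of no published gap below $1/N$ for fully heterogeneous average-reward WCMDPs.

For a finite horizon, Yan, Wang and Ying [8] use a Gaussian approximation to obtain an $\tilde O(1/N)$ gap for identical arms. As here, their comparison is with the true optimum.

Several of our tools come from earlier work:

- Multipliers driven by an exogenous signal appear in [9, 10]. Our model has no such signal, so we build one from the arms.
- Steering real arms by virtual copies is the Follow-the-Virtual-Advice idea of [11], and tracking $\ell$-step-ahead costs follows [2].
- Filling a budget with random subset sums is in the spirit of Dyer and Frieze [12].
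- Our computation adapts multilevel Picard methods [13, 14]. Evaluating a first-order method only at the histories that are needed is due to [15, 16].
- The monotonicity argument parallels that of Lasry and Lions [17], and Lemma 9 uses the exponential weights of Combes and Thomas [18].

**General notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbf e_k$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. Inequalities and minima of vectors are coordinatewise, and distributions are row vectors.

The letter $C$ denotes a positive constant that may change between occurrences. It depends only on $|\mathbb S|,|\mathbb A|,K,\alpha,\rho,\kappa,\sigma$, defined below, and $N$ is always larger than such a constant. An event has *overwhelming probability* if it fails with probability at most $e^{-\log^2N/C}$. This property survives polynomially many intersections.

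## 2 Problem setup

Each arm $i\in[N]$ has a finite state space $\mathbb S$ and actions $\mathbb A=\{0,\dots,|\mathbb A|-1\}$, with $|\mathbb A|\ge2$. It has its own kernel $P_i(\cdot\mid s,a)$, reward $r_i(s,a)$ and cost vector $c_i(s,a)\in\mathbb R_+^K$, with $c_i(s,0)=0$. Given the actions, the arms move independently. For a fixed $\alpha\in(0,\infty)^K$, a feasible policy satisfies
$$\sum_i c_i(S_{i,t},A_{i,t})\le B:=N\alpha\qquad\text{for all }t.$$

**Maximizing average reward.** Policies may use randomization and history. Let
$$R^-(\pi,\mathbf S_0)=\liminf_{H\to\infty}\frac1{NH}\sum_{t<H}\sum_i\mathbb E\,r_i(S_{i,t},A_{i,t}),$$
and let $R^*(N,\mathbf S_0)$ be its supremum over feasible policies. The optimality gap is $R^*-R^-$. Running time counts arithmetic operations and random draws.

**LP relaxation.** Let $R_N^{\rm rel}$ be the maximum of $\frac1N\sum_{i,s,a}y_i(s,a)r_i(s,a)$ over stationary state-action distributions $y_i$ with $\sum_{i,s,a}y_i(s,a)c_i(s,a)\le B$. Fix an optimal solution $y^*$ and optimal budget multipliers $\lambda^*\ge0$, measured in reward per unit of cost.

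**The smoothed model.** A *rule* is a map $\phi:\mathbb S\to\mathbb A$. It induces a transition matrix $P_i^\phi$ and a cost function $c_i^\phi(s)=c_i(s,\phi(s))$.

**Assumption 1.** There is $\rho\in(0,1)$ such that every arm has a state, labelled $o$, with $P_i(o\mid s,a)\ge\rho$ for all $s,a$.

Put $\gamma=1-\rho$. Each $P_i^\phi$ has a unique stationary distribution $\mu_i^\phi$, and it contracts the $\ell_1$ norm of zero-sum vectors by the factor $\gamma$. For $\ell\ge1$ define
$$\kappa_\ell=\max_{i,s,a,a',\phi_1,\dots,\phi_{\ell-1}}\Big|\big[(P_i(\cdot\mid s,a)-P_i(\cdot\mid s,a'))P_i^{\phi_1}\cdots P_i^{\phi_{\ell-1}}\big](s)\Big|\le\gamma^\ell .$$
This is the largest effect of an action taken at $s$ on the probability of being back at $s$ after $\ell$ steps.

**Assumption 2.** $\sum_{\ell\ge1}\kappa_\ell\le\kappa$ for a constant $\kappa<1$.

Here is a sufficient condition, with all bounds uniform over arms. Let $\beta$ bound the total variation distance between any two rows of a kernel. Let $\beta_0$ bound it for rows with the same state, and let $\beta_1$ bound the entrywise difference between any two rows. Then $\kappa_\ell\le\min\{\beta_0,\beta_1\}\beta^{\ell-1}$, so $\beta+\min\{\beta_0,\beta_1\}<1$ suffices. This covers $\beta<1/2$, and it allows slow mixing when $\beta_0$ or $\beta_1$ is small.

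**Assumption 3.** Fix $\sigma\in(0,1]$. Each $r_i(s,a)$ is an arbitrary number in $[-1,1]$ plus $\mathcal N(0,\sigma^2)$ noise. For $a\ne0$, each $c_i(s,a)$ is an arbitrary vector in $[0,1]^K$ plus noise uniform on $[0,\sigma]^K$. All noises are independent and are drawn once, after the kernels are fixed.

The policy knows the perturbed instance and the constants $\rho,\kappa,\sigma$. The optimum $R^*$ is that of the perturbed instance.

## 3 Stochastic-price policy

We use the scales
$$\delta=\frac{\log N}{\sqrt N},\qquad w=\frac{3C_0\delta}{\rho},\qquad W=C_1w,\qquad\varepsilon=\frac{\log^2N}{N^{3/4}},\qquad T=N^2 .$$
Here $C_0\ge1$ and $C_1\ge8/\rho$ are large constants depending only on $K,\rho,\kappa$.

**Reference price and marginal arms.** Obtain $\lambda$ by rounding each coordinate of $\lambda^*$ down to a multiple of $1/N$, and put $f_i=r_i-\langle\lambda,c_i\rangle$. Let $g_i^\phi$ and $h_i^\phi$ be the gain and bias of rule $\phi$ for the reward $f_i$. Its *advantage* is
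$$\Gamma_i^\phi(s,a)=f_i(s,a)+P_i(\cdot\mid s,a)h_i^\phi-h_i^\phi(s)-g_i^\phi .$$
A rule is *optimal* if $\Gamma_i^\phi\le0$. A pair $(s,a)$ is *off-rule* if $a\ne\phi(s)$.

Arm $i$ is *marginal with label* $(\phi_i,s_i,a_i)$ if the following hold:

- $a_i>\phi_i(s_i)$;
- $\theta_i:=\Gamma_i^{\phi_i}(s_i,a_i)$ lies in $[-w,w]$;
- every other off-rule advantage of $\phi_i$ is at most $-W$.

Labels are unique (Lemma 1). Let $\phi_i^+$ be $\phi_i$ with its action at $s_i$ changed to $a_i$. The non-marginal arms form the set $\mathcal Y$ of *background arms*, and for these $\phi_i$ denotes an optimal rule.

**Bundles and groups.** A marginal arm is *simple* if $\phi_i\equiv0$ and $(s_i,a_i)=(o,1)$. For such an arm put $v_i=c_i(o,1)$. Take a cell $Q\subset[0,2]^K$ of the grid $(\sigma/2)\mathbb Z^K$, with center $q$. Let $L=\lceil8K/\sigma\rceil$ and $J=\lceil2\log_2N\rceil$.

For $k\in[K]$ and $0\le j\le J$, a *bundle of type* $(k,j,\pm)$ is a set of $L$ simple arms with
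$$\Big|\sum v_i-(Lq\pm K2^{-j}\mathbf e_k)\Big|_\infty\le N^{-2}.$$
By greedy exhaustive search, select $\lceil\log^2N\rceil$ bundles of each type, all disjoint. Put $B_0=K(J+1)Lq$. For any $E\in[-2K,2K]^K$, signed binary expansion gives one bundle for each $(k,j)$ such that their total cost is within $1/N$ of $B_0+E$ in every coordinate.

The marginal arms outside the bundles form the set $\mathcal M$ of *market arms*. The vectors $b_k=q+(\sigma/8)\mathbf e_k$ form a basis, and $\|\cdot\|_b$ denotes the $\ell_1$ norm in this basis. With $\zeta=(1-\kappa)/4$, the *group* $\mathcal P_k$ consists of the simple market arms with $\|v_i-b_k\|_b\le\zeta$.

Among the cells $Q$ for which all bundles are found, use one that maximizes $\min_k|\mathcal P_k|$. If there is none, the policy always takes action $0$.

**The market.** For $0\le t<T$, let $(Y_{i,t})_{i\in\mathcal Y}$ be independent stationary chains with matrices $P_i^{\phi_i}$. They generate the *load*
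$$z_t=B_0+\sum_{i\in\mathcal Y}c_i^{\phi_i}(Y_{i,t}).$$
Let $\mathcal F_t$ be generated by $Y_0,\dots,Y_t$ and by independent random seeds attached to the times $0,\dots,t$. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. A *price process* is an adapted process $p$ with values in the box
$$\mathbb B=\{x\in[-\delta,\delta]^K:\lambda+x\ge0\}.$$
All processes are set to zero at times $t\ge T$.

For $i\in\mathcal M$, put $\Delta_i=P_i(\cdot\mid s_i,a_i)-P_i(\cdot\mid s_i,\phi_i(s_i))$ and $d_{i,0}=c_i(s_i,a_i)-c_i^{\phi_i}(s_i)$. For $\ell\ge1$ put
$$d_{i,\ell}=\Delta_i(P_i^{\phi_i})^{\ell-1}c_i^{\phi_i},\qquad\nu_{i,\ell}=\big[\Delta_i(P_i^{\phi_i})^{\ell-1}\big](s_i).$$
Then $|d_{i,\ell}|\le C\gamma^\ell$ and $|\nu_{i,\ell}|\le\kappa_\ell$. For $\theta\in\mathbb R$, define by backward recursion
$$G_{i,t}(\theta;p)=\theta-\sum_{\ell\ge0}\langle d_{i,\ell},\mathbb E_tp_{t+\ell}\rangle+\sum_{\ell\ge1}\nu_{i,\ell}\,\mathbb E_t\big[G_{i,t+\ell}(\theta;p)^+\big].\tag{1}$$
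This is the advantage of $a_i$ at prices $\lambda+p$ for an arm whose static advantage is $\theta$. It is increasing in $\theta$ and has a unique zero $\tau_{i,t}(p)\in[-w/2,w/2]$, the *threshold* (Lemma 7).

Given any thresholds $\tau=(\tau_{i,t})$, consider a copy of arm $i$ with parameter $\theta$. At time $t$ it uses $\phi_i^+$ if $\theta>\tau_{i,t}$, and $\phi_i$ otherwise. Its initial distribution $x_{i,0}(\theta)$ is $\mu_i^{\phi_i^+}$ if $\theta>0$, and $\mu_i^{\phi_i}$ otherwise. Let $x_{i,t}(\theta)$ and $m_{i,t}(\theta)$ be its state distribution and mean cost, given the thresholds. The *demand* is
$$F_t[\tau]=\sum_{i\in\mathcal M}\frac1{2w}\int_{-w}^wm_{i,t}(\theta)\,d\theta,\qquad F(p)=F[\tau(p)].$$
The *equilibrium* is the unique price process $p^\circ$ such that, almost surely,
$$\langle z_t+F_t(p^\circ)-B,\;x-p_t^\circ\rangle\le0\qquad\text{for all }x\in\mathbb B\text{ and all }t.\tag{2}$$
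Put $\tau^\circ=\tau(p^\circ)$. Appendix D computes an adapted approximation $\hat\tau$ of $\tau^\circ$. Neither process uses the actual values $\theta_i$.

**Constructing the policy.** Time is divided into episodes of length $T$. In each episode the policy runs a fresh virtual system with independent initial states. Its background arms are the chains $Y_i$, market arm $i$ starts from $x_{i,0}(\theta_i)$, and bundle arms start at $o$.

> **Algorithm 1: period $t$ of the virtual system**
>
> 1. Background arms follow $\phi_i$. Compute $\hat\tau_t$ and $\hat F_t=F_t[\hat\tau]$.
> 2. Market arm $i$ tentatively follows $\phi_i^+$ if $\theta_i>\hat\tau_{i,t}$, and $\phi_i$ otherwise. Let $\tilde U_t$ be their total cost, and set $E=\min\{B,z_t+\hat F_t\}-\mathbf 1/N-z_t-\tilde U_t$.
> 3. Write $E=\sum_kE_kb_k$. While some $|E_k|\ge1$, choose an arm $i\in\mathcal P_k$ that is in state $o$, has $|\theta_i-\hat\tau_{i,t}|\le\varepsilon$, and has not been switched in this period. If $E_k>0$, switch such an arm from action $0$ to $1$ and subtract $v_i$ from $E$. If $E_k<0$, switch one from $1$ to $0$ and add $v_i$.
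> 4. Using only bundles whose arms are all in state $o$, give action $1$ to bundles with total cost within $1/N$ of $B_0+E$. The other bundle arms take action $0$.

If step 3 or 4 cannot be completed, the episode *fails*. From that period on, the real arms take action $0$ and the virtual system omits steps 3 and 4. Before a failure, the total virtual cost $U_t$ satisfies
$$\min\{B,z_t+\hat F_t\}-2\cdot\mathbf 1/N\le U_t\le B.\tag{3}$$

Before a failure, a real arm copies its virtual action if their states agree, and takes action $0$ otherwise. Costs are nonnegative, so the policy is feasible. After each real transition, the next virtual state is drawn from a maximal coupling of the two transition laws, conditioned on the real outcome and independently across arms. The virtual system therefore has the law described above.

## 4 Main results and technical overview

**Theorem 1.** *Under Assumptions 1–3, the stochastic-price policy $\pi$ is feasible and uses $N^{O(1)}$ operations for preprocessing and in each period. With probability at least $1-N^{-2}$ over the perturbation, every initial state $\mathbf S_0$ satisfies*
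$$R^*(N,\mathbf S_0)-R^-(\pi,\mathbf S_0)\le\frac{C\log^4N}{N^{3/2}}.$$
*On the same event, the expected average reward over the first $H$ periods satisfies this bound with the additional term $CN^2\log N/H$.*

The proof is in Appendix B. The next result, proved in Appendix G, shows that a comparison with the LP cannot give this rate when a binding resource has fluctuating consumption.

**Proposition 1 (Looseness of the LP).** *Fix $v>0$. Under Assumptions 1–3 there is a constant $C_v$ such that, for $N\ge C_v$, the following holds with probability at least $1-N^{-2}$. If some $k$ has $\lambda_k^*\ge v$ and $\sum_i\operatorname{Var}_{y_i^*}(c_{i,k})\ge vN$, then $R_N^{\rm rel}-R^*\ge1/(C_vN)$.*

*Remark 1 (Smoothing cannot simply be dropped).* Take single-state arms with $K=2$ and $\alpha=(1/4,1/4)$. Action $1$ earns $1$ and costs $(x_i,1-x_i)$, where $x_i\in[0,1]$ and $\sum_ix_i=N/2$ with $N$ even. Action $0$ earns nothing. A period earns $N/2$ if the active arms solve the equal-cardinality partition problem, and at most $N/2-1$ otherwise. A polynomial-time policy with the finite-time guarantee of Theorem 1 on all such instances would imply NP = RP. This is the classical reduction for two-dimensional knapsack [19].

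*Remark 2 (Keeping the worst-case guarantee).* Let $\hat R$ be the mean virtual reward per arm and period, with rewards from a failure onward replaced by $-\max|r_i|$. Polynomially many simulations estimate $\hat R$ within $1/N$, except with exponentially small probability. Use the ID policy if Assumption 1 fails, if the bundle search fails, or if the estimate is below $R_N^{\rm rel}-(C_{\rm ID}+1)/\sqrt N$, where $C_{\rm ID}$ is the explicit constant of [2].

When the test is passed, the coupling in Appendix B shows that our policy earns at least $\hat R-O(\max|r_i|/T)$. The combined policy thus has gap $O(1/\sqrt N)$ on every instance covered by [2]. The proof in [2] gives $R_N^{\rm rel}-R^*\le C_{\rm ID}/\sqrt N$, so the instances in the event of Theorem 1 pass the test.

### Technical overview

**Where the exponent comes from.** Ignore logarithms. The load fluctuates by $\sqrt N$, which moves prices by $N^{-1/2}$ and affects $\sqrt N$ arms. The actual cost of those arms differs from the computed demand by $N^{1/4}$. Step 3 removes this difference using arms within $N^{-3/4}$ of their current thresholds. The total loss per period is $N^{1/4}\cdot N^{-3/4}=N^{-1/2}$, or $N^{-3/2}$ per arm.

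**Key challenge: certifying and computing the prices.** Three facts are needed. First, prices driven by $Y$ must bound every competing policy, which we show by coupling that policy's arms to $Y$. Second, the equilibrium must stay away from the artificial limits $\pm\delta$. This follows because one transition of one arm moves the expected prices by only $O(1/N)$. Third, a fixed-point iteration needs $\Theta(\log N)$ rounds of nested conditional expectations. Sampling only the differences between successive rounds makes the cost grow by a constant factor per round.

## A Properties of the preprocessing

The rounded multiplier depends on the perturbation. We therefore analyze the construction for each fixed $\lambda$ in the grid $\mathcal G=(N^{-1}\mathbb Z)^K\cap[0,\Lambda]^K$, where $\Lambda$ is a large constant, and take a union bound afterwards.

For fixed $\lambda$, the *revealed information* $\mathcal I$ consists of the set of marginal arms, their labels, all costs, and all rewards except the entries $r_i(s_i,a_i)$ of marginal arms. Call $\mathcal I$ *regular* if:

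- **(R1)** all revealed rewards are at most $\log N$ in absolute value, and at most $CNw$ arms are marginal;
- **(R2)** all but $C\log^2N$ background arms have every off-rule advantage at most $-C_0\delta$;
- **(R3)** all bundles are found, and $|\mathcal P_k|\ge Nw/C$ for every $k$.

**Lemma 1.** *Fix $\lambda\in\mathcal G$.*

*(a) A marginal arm has exactly one label. Its optimal rule is $\phi_i$ if $\theta_i<0$ and $\phi_i^+$ if $\theta_i>0$.*

*(b) With overwhelming probability, $\mathcal I$ is regular.*

*(c) Given a regular $\mathcal I$, the $\theta_i$ are independent, with densities $(1+O(w\log N))/(2w)$ on $[-w,w]$.*

*Proof.* We omit the arm index. The Bellman operator and the evaluation operator of each rule are $\gamma$-contractions in the span seminorm. Hence a residual of sup norm $x$ in the corresponding equation implies a gain error of at most $x$ and a bias error of span at most $2x/\rho$. All optimal rules therefore share one advantage $\Gamma^*$, and for any rules $\phi,\psi$,
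$$\|\Gamma^\phi-\Gamma^*\|_\infty\le\frac3\rho\max\Gamma^\phi,\qquad\|\Gamma^\phi-\Gamma^\psi\|_\infty\le\frac3\rho\max_s|\Gamma^\phi(s,\psi(s))|.\tag{4}$$

For a fixed rule, an off-rule reward $r(s,a)$ enters only $\Gamma^\phi(s,a)$, and it does so additively. Thus:

$(*)$ Given the costs and on-rule rewards, the off-rule advantages are independent Gaussians of variance $\sigma^2$.

(a) Suppose $(\phi,s,a)$ is a label. By (4) and $W\ge8w/\rho$, the set $\{\Gamma^*\ge-4w/\rho\}$ consists of the graph of $\phi$ and the pair $(s,a)$. Since $a>\phi(s)$, this set determines the label. It also shows that an optimal rule must be $\phi$ or $\phi^+$, and the sign of $\theta$ decides which.

(c) The events for distinct labels are disjoint. Each restricts the hidden reward only through $|\theta|\le w$. By $(*)$ and (R1), $\theta$ is a Gaussian with mean $O(\log N)$, conditioned to lie in $[-w,w]$. This gives the density estimate. Independence holds because the information is revealed arm by arm.

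(b) By $(*)$, an arm is marginal with probability at most $Cw$. Gaussian tails and Chernoff's bound give (R1).

For (R2), suppose a background arm with optimal rule $\phi$ has an off-rule pair with $\Gamma^\phi(s,a)>-C_0\delta$. If $a>\phi(s)$, consider the candidate label $(\phi,s,a)$. Otherwise let $\psi$ be $\phi$ changed to $a$ at $s$, and consider $(\psi,s,\phi(s))$.

By (4), the candidate pair has advantage in $[-w,w]$, and all advantages of the candidate rule are at most $w$. Since the arm is not marginal, that rule has a second off-rule advantage in $[-W,W]$. By $(*)$ this has probability at most $CW^2\le C\log^2N/N$. Chernoff's bound gives (R2).

For (R3), the pigeonhole principle gives a cell $Q$ contained in the support of $c_i(o,1)$ for at least $N/C$ arms. Consider only these arms. Given any costs, each is simple with probability between $w/C$ and $Cw$. The lower bound follows from $(*)$ on the event that the rewards of action $0$ lie in $[-2,2]$.

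With overwhelming probability, therefore, for each $k$ at least $Nw/C$ of them are simple with $v_i\in Q$ and $\|v_i-b_k\|_b\le\zeta$. Moreover, given which of them are simple with $v_i\in Q$, their vectors $v_i$ are independent with densities in $[1/C,C]$ on $Q$.

Split these simple arms into at least $N^{1/4}/C$ blocks, each made of $L$ bins of $\lceil N^{1/4}\rceil$ arms. Fix a block and a bundle type, and let $X$ count the bundles having one arm in each bin.

The target sum divided by $L$ is within $\sigma/8$ of $q$. So each choice of arms succeeds with probability at least $N^{-2K}/C$, and $L\ge8K$ gives $\mathbb EX\ge1/C$. Two distinct choices both succeed with probability at most $CN^{-4K}$, because the second contains a vector independent of the first. Hence $\mathbb EX^2\le\mathbb EX+C(\mathbb EX)^2$, and $\mathbb P(X>0)\ge1/C$.

With overwhelming probability, every type thus has $N^{1/4}/C$ disjoint bundles. The greedy selection removes only $O(\log^3N)$ arms. It therefore succeeds and leaves large groups. ∎

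Put
$$\bar U=B_0+\sum_{i\in\mathcal Y}\mu_i^{\phi_i}c_i^{\phi_i}+\frac12\sum_{i\in\mathcal M}\big(\mu_i^{\phi_i}c_i^{\phi_i}+\mu_i^{\phi_i^+}c_i^{\phi_i^+}\big).$$
Call a regular $\mathcal I$ *balanced* if $\bar U_k\le B_k+\sqrt N$ for all $k$, and $\bar U_k\ge B_k-\sqrt N$ whenever $\lambda_k>0$.

**Lemma 2.** *With overwhelming probability, the rounded multiplier $\lambda$ lies in $\mathcal G$ and its information is regular and balanced. Moreover, for all but $\log^2N$ arms, $y_i^*$ is induced by a rule that is optimal at both $\lambda$ and $\lambda^*$.*

*Proof.* Let $g_i^*(\cdot)$ be the optimal gain of arm $i$ as a function of the price. LP duality gives
$$NR_N^{\rm rel}=\langle\lambda^*,B\rangle+\sum_ig_i^*(\lambda^*).\tag{5}$$
Action $0$ is free, so $g_i^*\ge-\|r_i\|_\infty$. Hence $\langle\lambda^*,\alpha\rangle\le\frac2N\sum_i\|r_i\|_\infty\le C$ with overwhelming probability. This fixes $\Lambda$.

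With overwhelming probability, the following hold at all grid points:

- $\mathcal I$ is regular.
- At most $\log^2N$ arms have a rule with an off-rule advantage in $[-C/N,0]$, by $(*)$.
- The total stationary cost of the optimal rules is within $o(\sqrt N)$ of $\bar U$, by Lemma 1(a), Lemma 1(c) and Hoeffding's inequality.

Advantages are $C$-Lipschitz in the price. So for all but $\log^2N$ arms, the optimal rule at $\lambda$ has strictly negative off-rule advantages at $\lambda^*$. Complementary slackness shows that this rule induces $y_i^*$.

The total cost of $y^*$ is therefore within $o(\sqrt N)$ of $\bar U$. It is at most $B$, with equality in coordinate $k$ if $\lambda_k>0$, since then $\lambda_k^*>0$. ∎

## B Proof of main result (Theorem 1)

In Lemmas 3–9, $\lambda\in\mathcal G$ and a regular, balanced $\mathcal I$ are fixed. The following four lemmas are proved in Appendices C–F.

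**Lemma 3 (Equilibrium).** *Condition (2) has a unique solution. With overwhelming probability, every $t$ satisfies*
$$z_t+F_t(p^\circ)\le B,\qquad\langle\lambda+p_t^\circ,\;B-z_t-F_t(p^\circ)\rangle=0.\tag{6}$$

**Lemma 4 (Computation).** *There are adapted thresholds $\hat\tau_{i,t}\in[-w/2,w/2]$, computable from $\mathcal I$ and the history in $N^{O(1)}$ operations, such that $\max_{i,t}|\hat\tau_{i,t}-\tau_{i,t}^\circ|\le N^{-2}$ with probability at least $1-N^{-K-5}$.*

For a virtual market arm, put $\mathrm{Reg}_{i,t}=|G_{i,t}(\theta_i;p^\circ)|$ if it is in state $s_i$ and its action differs from the one prescribed by $\tau_{i,t}^\circ$. Otherwise put $\mathrm{Reg}_{i,t}=0$. Define
$$\mathrm{Loss}_t=\langle\lambda+p_t^\circ,B-U_t\rangle+\sum_{i\in\mathcal M}\mathrm{Reg}_{i,t},\qquad\epsilon_N=\frac{\log^4N}{\sqrt N}.$$
An episode is *good* if it does not fail and $\mathrm{Loss}_t\le C\epsilon_N$ for all $t$.

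**Lemma 5 (Good episodes).** *An episode is good with probability at least $1-2N^{-K-5}$, taken over the hidden $\theta_i$ and the episode.*

**Lemma 6 (Dual bound).** *Fix also the $\theta_i$. For each price process $p$ there is a number $\mathcal D(p)$ such that*
$$NR^*(N,\mathbf S_0)\le\mathcal D(p)+C\epsilon_N\qquad\text{for all }\mathbf S_0.$$
*The expected total reward per period of the virtual system is at least*
$$\mathcal D(p^\circ)-C\epsilon_N-\frac1T\sum_t\mathbb E\,\mathrm{Loss}_t.$$

*Proof of Theorem 1.* Feasibility was shown in Section 3. Preprocessing solves an LP, enumerates a constant number of rules per arm, and searches over sets of constant size. Together with Lemma 4, this gives the running time.

Fix a grid point. By Lemma 5 and Markov's inequality, the following event has probability at most $2N^{-K-3}$: its information is regular and balanced, but the chance of a bad episode given the full instance exceeds $N^{-2}$.

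Take a union bound over $\mathcal G$ and apply Lemma 2. With probability at least $1-N^{-2}$, the price actually used has regular, balanced information, and its episodes are bad with probability at most $N^{-2}$. Fix such an instance. All its rewards are $O(\log N)$.

We always have $\mathrm{Loss}_t\le CN$, so $\mathbb E\,\mathrm{Loss}_t\le C\epsilon_N$. By Lemma 6, the virtual system earns at least $NR^*-C\epsilon_N$ per period.

Before a failure, a real arm that agrees with its virtual copy continues to agree. An arm that disagrees meets its copy with probability at least $\rho$ in each step. From any initial state, the expected real and virtual rewards of an episode therefore differ by at most
$$C\log N\,\big(N/\rho+NT\cdot N^{-2}\big)\le CT\epsilon_N .$$
Each complete episode thus has gap at most $C\epsilon_N/N$ per arm and period. A final incomplete episode adds at most $CT\log N/H$. ∎

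## C Lemmas and proofs for the market

Write $\|X\|_T^2=\frac1T\sum_t\mathbb E|X_t|^2$. Time shifts and conditional expectations do not increase this norm.

The proofs of Lemmas 7–9 apply, with the same constants, to any filtration, horizon and bounded adapted load. They also allow any deterministic initial distributions $x_{i,0}(\theta)$ that give mass at least $\rho$ to $o$.

Since $\kappa_\ell\le\gamma^\ell$, we can fix a constant $\gamma_1\in(\gamma,1)$ with $\sum_\ell\kappa_\ell\gamma_1^{-\ell}\le(1+\kappa)/2$.

**Lemma 7 (Thresholds).** *The difference quotients of $G_{i,t}(\cdot\,;p)$ lie in $[1-\kappa,(1-\kappa)^{-1}]$. For price processes $p,p'$,*
$$\sup_\theta|G_{i,t}(\theta;p)-G_{i,t}(\theta;p')|+|\tau_{i,t}(p)-\tau_{i,t}(p')|\le C\sum_{u\ge t}\gamma_1^{u-t}\,\mathbb E_t|p_u-p'_u|.\tag{7}$$
*Also $\tau(0)=0$ and $|\tau_{i,t}(p)|\le C_0\delta\le w/2$.*

*Proof.* Let $\nu^+$ and $\nu^-$ be the sums of the positive and negative parts of $(\nu_{i,\ell})_\ell$, and put $A=1/(1-\nu^+)$. Suppose the quotients of all later $G^+$ lie in $[0,A]$. By (1), those of $G_{i,t}$ lie in
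$$[1-\nu^-A,\;1+\nu^+A]=[(1-\nu^+-\nu^-)A,\;A].$$
Backward induction proves the first claim.

Let $\Sigma_t$ be the sum in (7), and let $X_t$ be the supremum on its left side. By (1), $X_t\le C\Sigma_t+\sum_\ell\kappa_\ell\mathbb E_tX_{t+\ell}$. Since $\mathbb E_t\Sigma_{t+\ell}\le\gamma_1^{-\ell}\Sigma_t$, backward induction gives $X_t\le2C\Sigma_t/(1-\kappa)$. The lower bound on the quotients transfers this estimate to the zeros.

Finally, $G_{i,t}(0;0)=0$. The last claim follows from (7) with $p'=0$, whose constant depends only on $K,\rho,\kappa$. ∎

**Lemma 8 (Demand).** *For price processes $p,p'$,*
$$\|F_t(p)-F_t(p')\|_2\le CN\sum_u\gamma_1^{|t-u|}\|p_u-p'_u\|_2,\tag{8}$$
$$\sum_t\mathbb E\langle F_t(p')-F_t(p),\,p_t-p'_t\rangle\ge\frac NC\sum_t\|p_t-p'_t\|_2^2.\tag{9}$$

*Proof.* Changing a copy's rule at time $u$ changes its mean cost at time $t\ge u$ by at most $C\gamma^{t-u}$. So, on every path,
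$$|F_t[\tau]-F_t[\tau']|\le\frac Cw\sum_{i\in\mathcal M}\sum_{u\le t}\gamma^{t-u}|\tau_{i,u}-\tau'_{i,u}|.\tag{10}$$
Combining (10), (7) and $|\mathcal M|\le CNw$ proves (8).

*Monotonicity for one copy.* Fix $(i,\theta)$, omit these indices, and write $P=P_i^{\phi_i}$. For any adapted thresholds $\tau''$, put $n_t=x_t(s_i)\mathbb I\{\theta>\tau''_t\}$. Then $x_{t+1}=x_tP+n_t\Delta$, and therefore
$$m_t=x_0P^tc^\phi+\sum_{\ell=0}^td_\ell n_{t-\ell},\qquad x_t(s_i)=(x_0P^t)(s_i)+\sum_{\ell=1}^t\nu_\ell n_{t-\ell}.$$
Multiply (1) by $n_t$, sum over $t$ and take expectations. This gives
$$\sum_t\mathbb E[\theta n_t-\langle p_t,m_t\rangle]=\Psi(p)-\sum_t\mathbb E[x_t(s_i)G_t^+-n_tG_t],\tag{11}$$
where $\Psi(p)$ does not depend on $\tau''$. The last bracket equals $x_t(s_i)|G_t|$ when $\tau''_t$ and $\tau_t(p)$ prescribe different actions, and it is zero otherwise.

Let $\tau=\tau(p)$ and $\tau'=\tau(p')$, and use primes for quantities belonging to $p'$. Apply (11) to both threshold processes under both prices, and add the two comparisons. The terms $\theta n_t$ cancel, leaving
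$$\sum_t\mathbb E\langle m'_t-m_t,p_t-p'_t\rangle\ge\sum_t\mathbb E\big[x'_t(s_i)\,|G_t|\,\mathbb I\{\theta\text{ is strictly between }\tau_t,\tau'_t\}\big]\ge0.$$
For a simple arm, $x'_t(o)\ge\rho$ and $|G_t|\ge(1-\kappa)|\theta-\tau_t|$. After averaging over $\theta$, its contribution to the left side of (9) is at least
$$\frac{\rho(1-\kappa)}{4w}\,T\,\|\tau-\tau'\|_T^2.\tag{12}$$

*Thresholds control prices.* For a simple arm, $d_0=v_i$ and $d_\ell=0$ for $\ell\ge1$. Put $\Xi_t=G_t-G'_t$. All thresholds exceed $-w$, so $\Xi_t(-w)=-\langle v_i,p_t-p'_t\rangle$. Also $|\Xi_t(\tau_t)|\le|\tau_t-\tau'_t|/(1-\kappa)$.

Let $V_t$ be the total variation of $\Xi_t$ on $[-w,w]$. The function $G_t^+-(G'_t)^+$ vanishes below both thresholds and equals $\Xi_t$ above both. Between them it is $(1-\kappa)^{-1}$-Lipschitz. Hence (1) gives
$$V_t\le\sum_\ell\kappa_\ell\,\mathbb E_t\Big[V_{t+\ell}+\frac{|\tau_{t+\ell}-\tau'_{t+\ell}|}{1-\kappa}\Big].$$
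Since $\kappa<1$, we get $\|V\|_T\le C\|\tau-\tau'\|_T$. As $|\Xi_t(-w)|\le|\Xi_t(\tau_t)|+V_t$, it follows that
$$\|\langle v_i,p-p'\rangle\|_T\le C\|\tau-\tau'\|_T.\tag{13}$$

Finally, given $x\in\mathbb R^K$, choose $k$ maximizing $|\langle b_k,x\rangle|$. Every $i\in\mathcal P_k$ has $|\langle v_i,x\rangle|\ge(1-\zeta)|\langle b_k,x\rangle|\ge|x|/C$. By (R3), the sum of $\langle v_i,x\rangle^2$ over simple market arms is at least $Nw|x|^2/C$. Together with (12) and (13), this proves (9). ∎

Let $\Pi_{\mathbb B}$ denote projection onto $\mathbb B$, and define
$$\Phi(p)_t=\Pi_{\mathbb B}\big(p_t+\eta_0(z_t+F_t(p)-B)/N\big).$$
By Lemma 8, $\|\Phi(p)-\Phi(p')\|_T^2\le(1-2\eta_0/C+C\eta_0^2)\|p-p'\|_T^2$. Fix a small constant $\eta_0\le1$, so that $\Phi$ contracts by a factor $1-2a_0$ for a constant $a_0>0$. Its fixed points are exactly the solutions of (2). Hence the equilibrium exists and is unique.

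**Lemma 9 (Stability).** *If $p,p'$ are the equilibria for loads $z,z'$, then*
$$\|p_t-p'_t\|_2^2\le\frac C{N^2}\sum_ue^{-|t-u|/C}\|z_u-z'_u\|_2^2.$$

*Proof.* Put $X_u=\|p_u-p'_u\|_2$ and $Z_u=\|z_u-z'_u\|_2/N$. Adding the two conditions (2) gives
$$\mathbb E\langle F_u(p')-F_u(p),p_u-p'_u\rangle\le NX_uZ_u.$$
For a set of times $I$, let $\tilde p$ equal $p'$ on $I$ and $p$ elsewhere. Apply (9) to $(p,\tilde p)$ and (8) to $(\tilde p,p')$ to obtain
$$\sum_{u\in I}X_u^2\le C\sum_{u\in I}X_uZ_u+C\sum_{u\in I,\,v\notin I}\gamma_1^{|u-v|}X_uX_v.$$
Let $\beta_u=e^{-a|u-t|}$ with $a>0$. Take $I=\{u:\beta_u>y\}$ and integrate over $y>0$:
$$\sum_u\beta_uX_u^2\le C\sum_u\beta_uX_uZ_u+C\sum_{u,v}(\beta_u-\beta_v)^+\gamma_1^{|u-v|}X_uX_v.$$
We have $(\beta_u-\beta_v)^+\le\sqrt{\beta_u\beta_v}\,(e^{a|u-v|}-1)$. For a small constant $a$, the last term is therefore at most half of the left side. Cauchy–Schwarz then gives $\sum_u\beta_uX_u^2\le C\sum_u\beta_uZ_u^2$. ∎

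*Proof of Lemma 3.* If $|p_t^\circ|_\infty<\delta$, then (2) implies (6). We bound the mean and the fluctuations of $p_t^\circ$.

*Mean.* We have $\mathbb Ez_t+F_t(0)=\bar U$. By balance, there is a constant load $z'$ with $|z'-\mathbb Ez_t|_\infty\le\sqrt N$ whose equilibrium is $0$. The background arms are independent, so $\|z_t-z'\|_2\le C\sqrt N$. Lemma 9 gives $|\mathbb Ep_t^\circ|\le C/\sqrt N$.

*Fluctuations.* By uniqueness, $p^\circ$ does not depend on the seeds. Fix $u\le t$ and condition on $Y_0,\dots,Y_{u-1}$. This fixes the distributions $x_{i,u}(\theta)$. Given also $Y_u=y$, the process $(p_v^\circ)_{v\ge u}$ is the equilibrium of the market started at time $u$ from these distributions and from $y$.

Suppose $y$ and $y'$ differ in one arm. Run the two chains together, using a maximal coupling for each arm at each step. Each chain is Markov in the joint filtration, so both price processes remain equilibria. Their loads satisfy $\|z_v-z'_v\|_2^2\le C\gamma^{v-u}$. By Lemma 9, the two conditional means of $p_t^\circ$ differ by at most $Ce^{-(t-u)/C}/N$.

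The coordinates of $Y_u$ are independent given the past. So this bound also applies to the increments of the Doob martingale that reveals the $Y_{i,u}$ one at a time, in time order. The squared increments sum to at most $C/N$. Azuma's inequality gives $\mathbb P(|p_t^\circ|_\infty\ge\delta)\le e^{-\log^2N/C}$. ∎

## D Proof of Lemma 4 (Computation)

### D.1 The recursion

We define adapted processes $p^j$, $\tau^j$ and $G^j(\theta)$, for $|\theta|\le w$. All three are zero for $j\le0$. Put
$$H_{i,t,\ell}^j(\theta)=\frac{\nu_{i,\ell}\,G_{i,t+\ell}^j(\theta)^+-\langle d_{i,\ell},p_{t+\ell}^j\rangle}{\rho\gamma^{\ell-1}}.$$

The seed at time $t$ consists of independent parts $\omega_t^1,\omega_t^2,\dots$. Quantities of level $j$ use only the parts of level at most $j$.

The part $\omega_t^{j+1}$ supplies independent *samples*. A sample draws $\ell\ge1$ with probability $\rho\gamma^{\ell-1}$. It then simulates a continuation of the current history to time $t+\ell$, including fresh seeds of levels at most $j$ for the new times. If $t+\ell\ge T$, the sample contributes zero. All arms and all arguments $\theta$ share the same samples.

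For an integer $M$ and a number $\eta\in(0,1)$ chosen below, set
$$G_{i,t}^{j+1}(\theta)=\theta-\langle d_{i,0},p_t^j\rangle+\sum_{m=1}^j\Big[\text{mean of }(H_{i,t,\ell}^m-H_{i,t,\ell}^{m-1})(\theta)\text{ over }M^{j+1-m}\text{ samples}\Big],$$
$$\tau_{i,t}^{j+1}=\Pi_{[-w/2,w/2]}\big(\tau_{i,t}^j-(1-\kappa)G_{i,t}^{j+1}(\tau_{i,t}^j)\big),$$
$$p_t^{j+1}=(1-\eta)p_t^j+\eta\,\Pi_{\mathbb B}\big(p_t^j+\eta_0(z_t+F_t^j-B)/N\big).$$
Here $F_t^j$ is the demand at time $t$, computed with the thresholds $\tau_{i,t-\ell}^{j-\ell}$ at each lag $\ell\ge0$.

### D.2 Error bound

Let $\mathcal E_t^j$ be the supremum over $i$ and $|\theta|\le w$ of the root mean square of $G_{i,t}^j(\theta)-G_{i,t}(\theta;p^{j-1})$. The mean is over $\omega_t^j$ alone, with everything else fixed. Define
$$\mathsf g_j=\|\mathcal E^j\|_T,\qquad\mathsf h_j=\max_i\|\tau_i^j-\tau_i(p^{j-1})\|_T,\qquad\mathsf f_j=\|F^j-F(p^j)\|_T/N,$$
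$$\mathsf e_j=\|p^j-p^\circ\|_T,\qquad\mathsf s_j=\|p^j-p^{j-1}\|_T.$$
Initially $\mathsf g_0,\mathsf e_0\le Cw$, and $\mathsf h_j=\mathsf s_j=0$ for $j\le0$.

*Advantages.* Averaging over $\omega_t^{j+1}$ makes the sum over $m$ telescope. The mean of $G^{j+1}$ is therefore the right side of (1), evaluated with $p^j$ and $G^j$. By (7), the bias relative to $G(\cdot\,;p^j)$ contributes at most $\kappa\mathsf g_j+C\mathsf s_j$ to $\mathsf g_{j+1}$.

One sample at level $m$ has second moment at most
$$C\sum_{\ell\ge1}\gamma^\ell\,\mathbb E_t\big[|G_{i,t+\ell}^m(\theta)-G_{i,t+\ell}^{m-1}(\theta)|^2+|p_{t+\ell}^m-p_{t+\ell}^{m-1}|^2\big].$$
Insert $G(\theta;p^{m-1})$ and $G(\theta;p^{m-2})$ between the two iterates. Since $\ell\ge1$, the seeds at time $t+\ell$ can be integrated first. This bounds the two outer differences by $\mathcal E_{t+\ell}^m$ and $\mathcal E_{t+\ell}^{m-1}$, uniformly in $i$ and $\theta$. The middle difference is bounded by (7). Hence
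$$\mathsf g_{j+1}\le\kappa\mathsf g_j+C\mathsf s_j+C\sum_{m=1}^jM^{-(j+1-m)/2}(\mathsf g_m+\mathsf g_{m-1}+\mathsf s_m+\mathsf s_{m-1}).\tag{14}$$

*Thresholds.* By Lemma 7, the map $\theta\mapsto\theta-(1-\kappa)G_{i,t}(\theta;p^j)$ contracts by $\kappa'=1-(1-\kappa)^2$. Its fixed point is $\tau_{i,t}(p^j)$. The argument $\tau_{i,t}^j$ does not depend on $\omega_t^{j+1}$, so
$$\mathsf h_{j+1}\le\kappa'\mathsf h_j+C\mathsf s_j+\mathsf g_{j+1}.\tag{15}$$

*Demand.* By (7), $\|\tau_i^{j-\ell}-\tau_i(p^j)\|_T\le\mathsf h_{j-\ell}+C\sum_{m=j-\ell}^j\mathsf s_m$. Substituting in (10) gives
$$\mathsf f_j\le C\sum_{\ell\ge0}\gamma^\ell(\mathsf h_{j-\ell}+\mathsf s_{j-\ell}).\tag{16}$$

*Prices.* The contraction property of $\Phi$ gives
$$\mathsf e_{j+1}\le(1-2a_0\eta)\mathsf e_j+\eta\mathsf f_j,\qquad\mathsf s_{j+1}\le\eta(2\mathsf e_j+\mathsf f_j).\tag{17}$$

Put $\beta=1-a_0\eta$, and require $\beta\ge(1+\max\{\gamma,\kappa'\})/2$. For a final level $j_*$, write $\bar{\mathsf g}=\max_{0\le j\le j_*}\beta^{-j}\mathsf g_j$, and likewise for the other sequences. Choose the constant $M$ large enough that the total coefficient of $\bar{\mathsf g}$ in (14) is bounded below $1$. Then (14)–(17) give, with constants independent of $\eta$ and $j_*$,
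$$\bar{\mathsf g}\le C(w+\bar{\mathsf s}),\qquad\bar{\mathsf h}\le C(\bar{\mathsf g}+\bar{\mathsf s}),\qquad\bar{\mathsf f}\le C(\bar{\mathsf h}+\bar{\mathsf s}),$$
$$\bar{\mathsf e}\le Cw+\bar{\mathsf f}/a_0,\qquad\bar{\mathsf s}\le C\eta(\bar{\mathsf e}+\bar{\mathsf f}).$$
Thus $\bar{\mathsf s}\le C\eta(w+\bar{\mathsf s})$. For a small constant $\eta$, all five quantities are at most $Cw$. By (7),
$$\max_i\|\tau_i^{j_*}-\tau_i^\circ\|_T\le C\beta^{j_*}.$$
Take $\hat\tau=\tau^{j_*}$. By Chebyshev's inequality, the probability that some error exceeds $N^{-2}$ is at most $CN^5T\beta^{2j_*}$. This is at most $N^{-K-5}$ for $j_*=\lceil C\log N\rceil$.

### D.3 Running time

Seeds are generated only when first read, and are then stored. The integrands in $F_t^j$ are piecewise constant, with at most $T+2$ pieces.

Let $\mathsf W_j$ bound the cost of evaluating one object of level at most $j$ on a given history. An object is a price, the vector of all thresholds, or the vector of all $G_{i,t}$ at one argument per arm. Since the arms share samples, the number of recursive calls does not depend on $N$. So
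$$\mathsf W_{j+1}\le C\sum_{m=0}^jM^{j+1-m}\big(\mathsf W_m+N^{O(1)}\big).$$
Induction gives $\mathsf W_j\le(CM)^jN^{O(1)}$, which is polynomial at $j=j_*$. ∎

## E Proof of Lemma 5 (Good episodes)

Condition on the entire path of $Y$ and on all seeds. Given $\mathcal I$, these are independent of the $\theta_i$ and of the transition randomness of the other virtual arms. The thresholds $\hat\tau$ are now deterministic.

By Lemmas 3 and 4, we may assume that (6) holds and that $|\hat\tau_{i,t}-\tau_{i,t}^\circ|\le N^{-2}$. Then (10) gives
$$|\hat F_t-F_t(p^\circ)|\le C/N.\tag{18}$$

*Size of the residual.* For a market arm, let $X_{i,t}$ be the indicator vector of its state. Let $P_{i,t}$ and $c_{i,t}$ be the matrix and cost function of its tentative rule. Let $\chi_{i,t}\in\{0,\pm1\}$ record its switch. Then
$$X_{i,t+1}=X_{i,t}P_{i,t}+\chi_{i,t}\Delta_i+\xi_{i,t+1},\qquad\xi_{i,0}=X_{i,0}-x_{i,0}(\theta_i).$$
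The $\xi_{i,t}$ are zero-sum vectors. Given the $\theta_i$ and the past, they have mean zero and are independent across arms. Unrolling the recursion gives
$$\begin{aligned}\tilde U_t-\hat F_t={}&\Big[\sum_im_{i,t}(\theta_i)-\hat F_t\Big]+\sum_i\sum_{u\le t}\xi_{i,u}P_{i,u}\cdots P_{i,t-1}c_{i,t}\\&+\sum_i\sum_{u<t}\chi_{i,u}\Delta_iP_{i,u+1}\cdots P_{i,t-1}c_{i,t}.\end{aligned}$$

Put $\bar n=\sqrt{Nw}\log N$. By Lemma 1(c), the first term has mean $O(Nw^2\log N)=o(\bar n)$. By Hoeffding's inequality, its size is at most $C\bar n$ with overwhelming probability.

Given the $\theta_i$, the second term is a martingale sum whose $(i,u)$ increment is at most $C\gamma^{t-u}$. Azuma's inequality gives the same bound.

Only arms in the groups are switched, and their cost functions $c_{i,t}$ are either $0$ or $v_i\mathbb I\{s=o\}$. So each summand of the third term has $b$-norm at most $(1+\zeta)\kappa_{t-u}$.

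Let $n_u$ count the switches in period $u$. By (6) and (18), step 3 starts with
$$\|E\|_b\le C\bar n+(1+\zeta)\kappa\max_{u<t}n_u.$$
Each switch reduces $\|E\|_b$ by at least $1-\zeta$. Since $(1+\zeta)\kappa<1-\zeta$, induction shows that step 3 never requests more than $C\bar n$ switches.

*Availability.* By Lemma 1(c), (R1), (R3) and Chernoff's bound, the following hold for all $t$ with overwhelming probability:

- At most $CN\varepsilon$ market arms have $|\theta_i-\hat\tau_{i,t}|\le\varepsilon$.
- Each group has at least $N\varepsilon/C$ such arms above their thresholds, and as many below.

Given the past, each of these arms is in state $o$ independently with probability at least $\rho$. So, with overwhelming probability, at least $N\varepsilon/C$ switches are available in each group and each direction. As $\bar n=o(N\varepsilon)$, step 3 succeeds.

At its end, $|E|_\infty\le2K$. Given the past, each bundle is entirely in state $o$ with probability at least $\rho^L$, independently of the others. With overwhelming probability every type is available in every period, so step 4 succeeds.

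*Loss.* By (3), (6) and (18), $\langle\lambda+p_t^\circ,B-U_t\rangle\le C/N$.

If $\mathrm{Reg}_{i,t}>0$, then arm $i$ was switched or $\theta_i$ lies between $\hat\tau_{i,t}$ and $\tau_{i,t}^\circ$. In either case $|\theta_i-\hat\tau_{i,t}|\le\varepsilon$, and Lemma 7 gives $\mathrm{Reg}_{i,t}\le C\varepsilon$. The sum over arms is at most $CN\varepsilon^2=C\epsilon_N$. ∎

## F Proof of Lemma 6 (Dual bound)

Consider any policy for $T$ periods, from any initial state. Run it together with $Y$, drawing the next states of background arm $i$ and of $Y_i$ from a maximal coupling. Draw these pairs, the next states of the other arms, and the next seed independently given the joint past. This preserves the law of the policy and the law of $Y$. The virtual system has this form too, with its background arms equal to $Y$.

Let $U_t$ be the total cost. Then
$$\sum_{t,i}\mathbb E\,r_i(S_{i,t},A_{i,t})=\sum_t\mathbb E\langle\lambda+p_t,B\rangle-\sum_t\mathbb E\langle\lambda+p_t,B-U_t\rangle+\sum_i\mathcal L_i,\tag{19}$$
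where $\mathcal L_i=\sum_t\mathbb E[f_i(S_{i,t},A_{i,t})-\langle p_t,c_i(S_{i,t},A_{i,t})\rangle]$.

Write $g_i,\mu_i,\Gamma_i$ for the quantities of the rule $\phi_i$. Its bias has span $O(\log N)$, so telescoping gives
$$\sum_t\mathbb Ef_i(S_{i,t},A_{i,t})=Tg_i+\sum_t\mathbb E\,\Gamma_i(S_{i,t},A_{i,t})+O(\log N).\tag{20}$$

Define $T\mathcal D(p)=\sum_t\mathbb E\langle\lambda+p_t,B\rangle+\sum_i\mathcal L_i^*$, where
$$\mathcal L_i^*=Tg_i+\begin{cases}-\sum_t\mathbb E\langle p_t,c_i^{\phi_i}(Y_{i,t})\rangle,&i\in\mathcal Y,\\[2pt]\sum_t\mathbb E\big[\mu_i(s_i)G_{i,t}(\theta_i;p)^+-\langle p_t,\mu_ic_i^{\phi_i}\rangle\big],&i\in\mathcal M,\\[2pt]0,&i\text{ in a bundle}.\end{cases}$$
We compare $\mathcal L_i$ with $\mathcal L_i^*$ for each kind of arm, omitting the index $i$ where possible.

*Background arms.* The coupling gives
$$\mathbb P(S_{t+1}\ne Y_{t+1})\le\gamma\big[\mathbb P(S_t\ne Y_t)+\mathbb P(A_t\ne\phi(S_t))\big].$$
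So the expected number of periods with $S_t\ne Y_t$ is at most $\rho^{-1}\big(1+\sum_t\mathbb P(A_t\ne\phi(S_t))\big)$. For $C_0$ large, (20) yields
$$\mathcal L_i\le\mathcal L_i^*+C\log N+\sum_t\mathbb E\big[\Gamma(S_t,A_t)+C_0\delta\,\mathbb I\{A_t\ne\phi(S_t)\}\big].$$
The last sum is at most $C_0\delta T$. By (R2), it is nonpositive for all but $C\log^2N$ arms. In the virtual system, $\mathcal L_i=\mathcal L_i^*+O(\log N)$.

*Bundle arms.* Here $\Gamma\le w$, so $\mathcal L_i\le\mathcal L_i^*+C(wT+\log N)$. Virtual bundle arms use only pairs with $|\Gamma|\le w$, so for them $\mathcal L_i\ge\mathcal L_i^*-C(wT+\log N)$. There are $O(\log^3N)$ bundle arms.

*Market arms.* For a function $\psi$ of state and action, put $\psi^\phi(s)=\psi(s,\phi(s))$ and define
$$D_0\psi(s,a)=\psi(s,a)-\psi^\phi(s),$$
$$D_\ell\psi(s,a)=\big(P(\cdot\mid s,a)-P(\cdot\mid s,\phi(s))\big)(P^\phi)^{\ell-1}\psi^\phi\qquad(\ell\ge1).$$
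Let $Z$ be bounded and $\mathcal F_t$-measurable. Given the joint past, the arm's next state is independent of the next value of $Y$ and the next seed. Telescoping $\mathbb E\big[(\mathbb E_uZ)\,((P^\phi)^{t-u}\psi^\phi)(S_u)\big]$ over $u$ therefore gives
$$\mathbb E[Z\psi(S_t,A_t)]=\mathbb E\big[(\mathbb E_0Z)\,((P^\phi)^t\psi^\phi)(S_0)\big]+\sum_{u\le t}\mathbb E\big[(\mathbb E_uZ)\,D_{t-u}\psi(S_u,A_u)\big].$$
The first term on the right is $(\mathbb EZ)\,\mu\psi^\phi+O(\gamma^t\|Z\|_\infty\|\psi\|_\infty)$.

Write $G_t=G_{i,t}(\theta_i;p)$ and $I(s,a)=\mathbb I\{s=s_i\}$. Apply the identity to each coordinate of $(Z,\psi)=(p_t,c)$, and to $(Z,\psi)=(G_t^+,I)$. Combining with (20) gives
$$\mathcal L_i=\mathcal L_i^*+O(\log N)-\sum_t\mathbb E\big[G_t^+\,\mathbb I\{S_t=s_i\}-\tilde\Gamma_t(S_t,A_t)\big],\tag{21}$$
where
$$\tilde\Gamma_t=\Gamma-\sum_{\ell\ge0}\langle D_\ell c,\mathbb E_tp_{t+\ell}\rangle+\sum_{\ell\ge1}(D_\ell I)\,\mathbb E_tG_{t+\ell}^+.$$

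The function $\tilde\Gamma_t$ is zero on the graph of $\phi$, and by (1) it equals $G_t$ at $(s_i,a_i)$. At every other pair it is at most $-W+Cw$. This constant depends only on $K,\rho,\kappa$, so the bound is negative for $C_1$ large. The bracket in (21) is thus always nonnegative. In the virtual system with $p=p^\circ$, it equals $\mathrm{Reg}_{i,t}$.

*Conclusion.* The error terms sum to at most $C(N\log N+Tw\log^3N)\le CT\epsilon_N$. For the virtual system, (19) gives the stated lower bound.

For a feasible policy, $\langle\lambda+p_t,B-U_t\rangle\ge0$. Its expected reward over $T$ periods is then at most $T(\mathcal D(p)+C\epsilon_N)$, from any initial state. Applying this to successive blocks of $T$ periods, conditionally on the past, bounds $NR^*$. ∎

## G Proof of Proposition 1

Work on the event of Lemma 2. We first show that $\mathcal D(0)\le NR_N^{\rm rel}+o(1)$.

At $p=0$, every arm has $\mathcal L_i^*\le Tg_i^*(\lambda)+C\log N$. For market arms this follows from (21), applied to the control that makes the bracket zero. Hence
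$$\mathcal D(0)\le\langle\lambda,B\rangle+\sum_ig_i^*(\lambda)+o(1).$$
By Lemma 2 and (5), the right side equals
$$NR_N^{\rm rel}+\Big\langle\lambda^*-\lambda,\ \sum_{i,s,a}y_i^*(s,a)c_i(s,a)-B\Big\rangle+o(1).$$
The inner product vanishes, because $\lambda^*-\lambda$ is supported on tight constraints.

Next put $Z_t=z_{t,k}-\mathbb Ez_{t,k}$. All but $o(N)$ arms are background arms whose rule induces $y_i^*$, so $\mathbb EZ_t^2\ge vN/2$. Also $\mathbb EZ_t^4\le CN^2$. Hölder's inequality gives $\mathbb E|Z_t|\ge\sqrt N/C_v$. For a small constant $\eta>0$, take the mean-zero price process
$$p_t=\eta N^{-1/2}(\operatorname{sgn}Z_t-\mathbb E\operatorname{sgn}Z_t)\,\mathbf e_k.$$
It lies in $\mathbb B$ because $\lambda_k\ge v-1/N$. The background arms contribute at most $-\eta/C_v$ to $\mathcal D(p)-\mathcal D(0)$.

By (7), all thresholds lie within $C\eta/\sqrt N$ of zero. If $\theta_i$ is outside this interval, $G_{i,t}(\theta_i;p)$ has a constant sign, so (1) is linear. Since $p$ has mean zero, such an arm contributes nothing.

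By $(*)$, Chernoff's bound and a union bound over $\mathcal G$, at most $C\eta\sqrt N$ market arms have $\theta_i$ inside the interval, except with probability $o(N^{-2})$. By (7), each contributes at most $C\eta/\sqrt N$. Therefore
$$\mathcal D(p)\le NR_N^{\rm rel}-\eta/C_v+C\eta^2+o(1).$$
Choosing $\eta$ small and applying Lemma 6 completes the proof. ∎
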